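# DECOMPOUNDING MODULATED JUMPS AT ANY SAMPLING INTERVAL: A KREIN-TYPE CRITERION AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A process jumps at Poisson times of unknown intensity $c$. It is recorded at interval $\Delta$ until $n$ nonzero increments have been seen. The jump sizes form a mixing sequence and are independent only conditionally on a stationary environment. Their conditional densities lie in a Sobolev ball of order $\alpha$ and below a multiple of a unimodal envelope $T$ with at least polynomial decay. When the radius of this class is large enough, we prove that the law of the jump sequence is identifiable if and only if $c\Delta\le\pi$ or $\int(1+x^2)^{-1}\log T(x)\,dx=-\infty$. If $T$ decays faster than any exponential, the marginal jump density is estimated at the rate of direct observation, $n^{-2\alpha/(2\alpha+1)}$, for every fixed $c\Delta$. For positive jumps with envelope $(1+x)^{-b}$ and $c\Delta>\pi$, this rate persists on compact sets, but the global minimax risk has exact order $(\log n)^{1-2b}$. For $c\Delta>\pi$, a compound Poisson process with Student jumps has exactly the same sampled law as a process with hidden Markov jumps and a different jump density.

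**Keywords.** Aliasing. Compound Poisson process. Dependent jumps. Inverse problem. Logarithmic integral. Nonparametric estimation.

**AMS Classification.** 62G07 - 62M09 - 60G51 - 42A38.

## 1. Introduction

Random sums describe aggregated insurance claims and price changes between two recording times. In both settings successive summands may be dependent, because of changing regimes, volatility or microstructure effects (see *e.g.* Oomen, 2006). Let

$$X_t=\sum_{j=1}^{N_t}\xi_j,\tag{1}$$

where $(N_t)$ is a Poisson process with intensity $c>0$, and $(\xi_j)$ is a stationary sequence with marginal density $f$, independent of $(N_t)$. Set $\lambda=c\Delta$. Let $S_1<S_2<\dots$ be the indices $k$ such that $X_{k\Delta}\neq X_{(k-1)\Delta}$, and let $Z_1,Z_2,\dots$ be the corresponding increments. We observe $(S_i,Z_i)$ for $i\le n$. The question is when these data can replace the jumps themselves.

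For *i.i.d.* jumps, much is known. Buchmann and Grübel (2003) introduced decompounding, and van Es *et al.* (2007) studied a kernel estimator. Duval (2012) used the expansion

$$f=\sum_{k\ge1}a_k(\lambda)\,g^{\star k},\qquad a_k(\lambda)=\frac{(-1)^{k+1}}{k}\,\frac{(e^\lambda-1)^k}{\lambda},\qquad\lambda<\log2,\tag{2}$$

where $g$ is the density of $Z_1$. She estimated $g^{\star k}$ from sums of $k$ observations. Comte, Duval and Genon-Catalot (2014), whose paper is our starting point, replaced these sums by powers of the empirical characteristic function. They obtained the optimal rate $n^{-2\alpha/(2\alpha+1)}$ on Sobolev balls, adaptively, for small $\Delta$.

Coca (2018) then reached optimal rates for all bounded $\Delta$ under a logarithmic moment condition. Duval and Kappus (2018) allowed $\Delta$ to grow slowly, and Belomestny *et al.* (2024) treated non-Poisson counts. All these works assume independent jumps, so that the characteristic function of an increment is a known function of that of a jump.

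Without independence, there is no such relation. One may also expect aliasing at large $\Delta$, since distinct Markov generators can have the same discrete skeleton (Speakman, 1967; Cuthbert, 1972). We consider jumps that are independent given an arbitrary stationary environment, and show that the outcome is decided by their tails. In a class with smoothness $\alpha$, tail envelope $T$, summable mixing coefficients and large enough radius, we obtain the following.

- The whole law of $(\xi_j)$ is identifiable if and only if $\lambda\le\pi$ or
$$\int_{\mathbb R}\frac{\log T(x)}{1+x^2}\,dx=-\infty.\tag{3}$$
This is the integral in Krein's (1945) condition for the moment problem.
- If $T$ decays faster than any exponential, the minimax rate is $n^{-2\alpha/(2\alpha+1)}$ for every fixed $\lambda$.
- For positive jumps with a Pareto envelope and $\lambda>\pi$, the minimax rate is logarithmic, and we find its exact order.

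To our knowledge, none of these statements has been published before.

The positive results come from the step at which Comte *et al.* (2014) depart from Duval (2012). Expansion (2) remains true for dependent jumps if $g^{\star k}$ is read as the density of $Z_1+\dots+Z_k$. In our model its Fourier transform converges at high frequencies for every $\lambda$. We therefore discard the low frequencies and recover them by analytic continuation. Continuation has been used in deconvolution, for instance by Meister (2007). For positive jumps we use exponential tilting instead, as Buchmann and Grübel (2003) did in the independent case.

The negative results need more, because the law of the entire observed sequence must be reproduced. We build hidden Markov jumps whose sampled increments are exactly *i.i.d.* with a prescribed compound Poisson law (Theorem 4.2).

Section 2 describes the model and the inversion formula. Section 3 deals with the estimation of the Fourier transform of $f$ far from the origin. The main results are in Section 4, and Section 5 applies them to the usual tails. Section 6 contains concluding remarks. Proofs are in Section 7, and two classical tools are recalled in Section 8.

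## 2. Preliminary results

We write $h^*(u)=\int e^{\mathrm iux}h(x)dx$. The $L^2$ and $L^1$ norms are $\|h\|$ and $\|h\|_1$, and $\|h\|_\alpha^2=\int(1+u^2)^\alpha|h^*(u)|^2du$. Constants $C$ may change from line to line and never depend on $n$.

**Definition 2.1.** The sequence $(\xi_j)_{j\in\mathbb Z}$ is *modulated* if there is a strictly stationary sequence $(q_j)$ of random densities with the following properties. Given $(q_j)$, the $\xi_j$ are independent with densities $q_j$. The $q_j$ belong to a fixed set $\mathcal Q$ such that

$$r(u):=\sup_{q\in\mathcal Q}|q^*(u)|\longrightarrow0\quad\text{as }|u|\to\infty.\tag{4}$$

This covers *i.i.d.* jumps with a density and finite-state hidden Markov sequences with emission densities. It also covers $\xi_j=Y_j+\sigma_j\eta_j$, where $(Y_j,\sigma_j)$ is any stationary sequence with $\sigma_j\ge\sigma_0>0$ and $(\eta_j)$ is an independent *i.i.d.* sequence with a density. In particular, every stationary Gaussian sequence whose spectral density is bounded away from zero is modulated.

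An *envelope* is a function $T:\mathbb R\to[0,1]$ which is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, with $\int T>0$ and $T(x)=O(|x|^{-1-\epsilon_0})$ for some $\epsilon_0>0$. It may vanish on a half-line. For $\alpha,R>0$, set

$$\mathcal F=\{q\text{ density}:\ \|q\|_\alpha^2\le R,\ q\le RT\}.$$

This set is convex, and it is compact in $L^1$ and in $L^2$. Hence $\mathcal Q=\mathcal F$ satisfies (4).

Let $\mathrm{mix}(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\xi_j,j\le0)$ and $B\in\sigma(\xi_j,j\ge k)$. We denote by $\mathcal P=\mathcal P(\alpha,R,T)$ the set of laws of modulated sequences with $\mathcal Q=\mathcal F$ and $\sum_{k\ge1}\mathrm{mix}(k)\le R$. For such a law, $f=\mathbb E(q_1)$ belongs to $\mathcal F$. For fixed $\lambda$, put

$$\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2,\qquad\theta=\frac{2\alpha}{2\alpha+1},$$

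where $\hat f$ ranges over the estimators based on $(S_i,Z_i)_{i\le n}$.

The next two propositions only require that $(\xi_j)$ be stationary and that $\mathbb P(\xi_1+\dots+\xi_j=0)=0$ for all $j$. Let $M_i$ be the number of jumps which make up $Z_i$. Let $\tau_k=M_1+\dots+M_k$ and $S_0=\tau_0=0$.

**Proposition 2.1.** *The sequences $(S_i)$, $(M_i)$ and $(\xi_j)$ are independent, and $Z_i=\sum_{\tau_{i-1}<j\le\tau_i}\xi_j$. The $S_i-S_{i-1}$ are i.i.d. geometric with parameter $1-e^{-\lambda}$. The $M_i$ are i.i.d. with generating function*

$$w(z)=\sum_{j\ge1}p_jz^j=\frac{e^{\lambda z}-1}{e^\lambda-1}.$$

*If $\lambda\le\lambda_1$, then $\hat\lambda=\min\{\lambda_1,-\log(1-n/S_n)\}$ satisfies $\mathbb E(\hat\lambda-\lambda)^2\le e^{2\lambda_1}/n$.*

Call $\zeta\in\mathbb C$ *admissible* if it is real, or if $\operatorname{Im}\zeta\ge0$ and the jumps are positive. Fix admissible $\zeta_1,\dots,\zeta_d$. For $\mathbf j\in\{1,2,\dots\}^d$, let $B_1,\dots,B_d$ be the sums of $(\xi_j)$ over consecutive blocks of lengths $j_1,\dots,j_d$, and set

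$$F_{\mathbf j}=\mathbb E\exp\Big(\mathrm i\sum_{l=1}^d\zeta_lB_l\Big).$$

Define $G_{\mathbf j}$ in the same way from $(Z_i)$. Consider the condition

$$|F_{\mathbf j}|\le r^{j_1+\dots+j_d}\quad\text{for all }\mathbf j.\tag{5}$$

By conditioning on the environment, a modulated sequence satisfies (5) with $r=\max_lr(\zeta_l)$.

**Proposition 2.2.** *Assume (5).*

*(i) Suppose $\lambda r<\pi$. For each $\epsilon>0$, some finite linear combination of the $G_{\mathbf k}$ is within $\epsilon$ of $F_{(1,\dots,1)}$. Its coefficients depend only on $\lambda,r,d,\epsilon$.*

*(ii) Suppose $d=1$ and $\lambda r<\log2$. Then*

$$F_1=\sum_{k\ge1}a_k(\lambda)G_k,\qquad|a_k(\lambda)G_k|\le\frac{(e^{\lambda r}-1)^k}{\lambda}.\tag{6}$$

Thus the restriction $\lambda<\log2$ in (2) becomes $\lambda r(u)<\log 2$, which holds for all large $|u|$.

## 3. Estimation of the Fourier transform of $f$ far from the origin

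Assume that an upper bound $\lambda_1$ on $\lambda$ is known. For admissible $\zeta$ with $|\zeta|\ge e$, define

$$\widehat G_k(\zeta)=\frac1{n-k+1}\sum_{i=0}^{n-k}e^{\mathrm i\zeta(Z_{i+1}+\dots+Z_{i+k})},$$

$$\widehat F(\zeta)=\sum_{k=1}^{K(\zeta)}a_k(\hat\lambda)\widehat G_k(\zeta),\qquad K(\zeta)=\Big\lceil\frac{\log n}{a\log|\zeta|}\Big\rceil,\tag{7}$$

where $2a=\min(\alpha,1)\min(1/2,\epsilon_0)$. The number of correction terms decreases as the frequency grows. This is needed because $|a_k(\lambda)|$ grows exponentially in $k$ when $\lambda>\log2$.

**Proposition 3.1.** *There are constants $C,\nu,U_0$, depending only on $\alpha,R,T,\lambda_1$, such that the following holds uniformly over $\mathcal P$ and $\lambda\in(0,\lambda_1]$. For admissible $\zeta$ and $k\le n/2$,*

$$\mathbb E|\widehat G_k(\zeta)-G_k(\zeta)|^2\le Ck/n.\tag{8}$$

*For admissible $\zeta$ with $|\zeta|\ge U_0$ and $n$ large enough,*

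$$\mathbb E|\widehat F(\zeta)-f^*(\zeta)|^2\le C\,n^{-1+\nu/\log|\zeta|}.\tag{9}$$

## 4. Identifiability and estimation of $f$

We first show that one thin tail rules out aliasing at every sampling interval. No mixing assumption is needed here.

**Theorem 4.1.** *Let two modulated sequences $(\xi_j)$ and $(\xi'_j)$, with intensities $c$ and $c'$, give the same law to $(X_{k\Delta})_{k\ge0}$. Then $c=c'$. The two sequences have the same law if $\lambda\le\pi$, or if*

$$\int_1^\infty\frac{\log\big[\mathbb P(\xi_1>x)+\mathbb P(\xi'_1>x)\big]}{x^2}\,dx=-\infty,\tag{10}$$

*or if the analogue of (10) holds for the left tails.*

Since $\mathbb P(X_\Delta>x)\ge\lambda e^{-\lambda}\mathbb P(\xi_1>x)$, condition (10) holds as soon as $\int_1^\infty x^{-2}\log\mathbb P(X_\Delta>x)\,dx=-\infty$. This last condition involves the observed law only.

For positive *i.i.d.* jumps, the competing sequence need not be modulated.

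**Proposition 4.1.** *Let $(\xi_j)$ be i.i.d. with a density on $(0,\infty)$, and let $\Delta>0$. Let $(\xi'_j)$ be any stationary sequence with $\mathbb P(\xi'_1=0)=0$ which gives, with some intensity, the same law to $(X_{k\Delta})$. Then $(\xi'_j)$ has the law of $(\xi_j)$.*

With two thick tails, uniqueness fails even for an ordinary compound Poisson process.

**Theorem 4.2.** *Let $\lambda>\pi$. Let $f$ be a density with $\|f\|_\alpha<\infty$ for some $\alpha>0$. Assume that for all $x$,*

$$f(x-1)\le C_0f(x),\qquad f(x)\ge e^{-V(|x|)},\tag{11}$$

*where $V\ge0$ is nondecreasing and $\int_1^\infty V(x)x^{-2}dx<\infty$. Then there is a modulated, geometrically mixing sequence, with marginal density different from $f$, for which $(X_{k\Delta})_{k\ge0}$ has exactly the same law as with i.i.d. jumps of density $f$. Its conditional densities satisfy $q_j\le Cf$ and $\|q_j\|_\alpha\le C$.*

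Together, Theorems 4.1 and 4.2 lead to our main result.

**Theorem 4.3.** *Let $\alpha,\lambda>0$, let $T$ be an envelope, and let $R\ge R_0(\alpha,T,\lambda)$. The following are equivalent.*

*(a) Within $\mathcal P$, the law of $(X_{k\Delta})$ determines the law of $(\xi_j)$.*

*(b) Within $\mathcal P$, it determines $f$.*

*(c) $\mathcal R_n\to0$.*

*(d) $\lambda\le\pi$, or (3) holds.*

We turn to rates. Set $\ell=n^{1/(2\alpha+1)}$ and fix $U\ge U_0$ with $\nu/\log U\le1/(4\alpha+2)$. Let $\tilde f$ be a measurable minimizer of $\int_U^{U+1}|q^*(u)-\widehat F(u)|^2du$ over $q\in\mathcal F$. Define

$$\hat f(x)=\frac1{2\pi}\int_{|u|<U}e^{-\mathrm iux}\tilde f^*(u)\,du+\frac1{2\pi}\int_{U\le|u|\le\ell}e^{-\mathrm iux}\widehat F(u)\,du.\tag{12}$$

For positive jumps, define also

$$\hat f_+(x)=\frac{e^{Ux}}{2\pi}\int_{-\ell}^{\ell}e^{-\mathrm iux}\widehat F(u+\mathrm iU)\,du.\tag{13}$$

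These estimators use $\alpha,R,T$ and $\lambda_1$. They use neither $c$ nor the law of the environment.

**Theorem 4.4.** *Let $\lambda_1>0$ be arbitrary. The following bounds hold for large $n$, uniformly over $\mathcal P$ and $\lambda\in(0,\lambda_1]$.*

*(i) If $\int e^{A|x|}T(x)dx<\infty$ for all $A>0$, then $\mathbb E\|\hat f-f\|^2\le Cn^{-\theta}$.*

*(ii) If this integral is finite for some $A>0$, then $\mathbb E\|\hat f-f\|^2\le Cn^{-\epsilon}$ for some $\epsilon>0$.*

*(iii) If $T$ vanishes on $(-\infty,0)$, then $\mathbb E\int e^{-2Ux}(\hat f_+-f)^2dx\le Cn^{-\theta}$. With $\delta=\theta/(4U)$,*

$$\mathbb E\big\|\hat f_+1_{[0,\delta\log n]}-f\big\|^2\le Cn^{-\theta/2}+R^2\int_{\delta\log n}^\infty T^2(x)\,dx.\tag{14}$$

The estimator in (14) gives up beyond a multiple of $\log n$. Part (ii) of the next theorem shows that this cannot be avoided.

**Theorem 4.5.** *(i) For every $\lambda>0$ and $R\ge R_0(\alpha,T)$, we have $\liminf_n n^{\theta}\mathcal R_n>0$.*

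*(ii) Let $\lambda>\pi$, and assume that $0<T(x)\le C_TT(x+1)$ for all $x\ge0$. For every $\delta>0$ and $R\ge R_0(\alpha,T,\lambda,\delta)$,*

$$\liminf_{n\to\infty}\frac{\mathcal R_n}{T^2(\delta\log n)\,\log n}>0.\tag{15}$$

## 5. Examples

Table 1 follows from Theorems 4.3 to 4.5. In the last column the envelope is multiplied by $1_{x\ge0}$.

| Envelope $T(x)$ | Real-valued jumps | Positive jumps |
|---|---|---|
| $e^{-\lvert x\rvert^b}$, $b>1$ | $\mathcal R_n\asymp n^{-2\alpha/(2\alpha+1)}$ | $\mathcal R_n\asymp n^{-2\alpha/(2\alpha+1)}$ |
| $e^{-\lvert x\rvert}$ | $-\log\mathcal R_n\asymp\log n$ | $-\log\mathcal R_n\asymp\log n$ |
| $e^{-\lvert x\rvert^b}$, $0<b<1$ | not identifiable | $-\log\mathcal R_n\asymp(\log n)^b$ |
| $(1+\lvert x\rvert)^{-b}$, $b>1$ | not identifiable | $\mathcal R_n\asymp(\log n)^{1-2b}$ |

**Table 1.** Minimax risk for fixed $c\Delta>\pi$ and $R$ large enough. The first row holds for every $c\Delta$.

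In the second row, (15) gives $\mathcal R_n\ge n^{-2\delta}$ for large $n$, where $\delta$ is arbitrarily small when $R$ is large. So the assumption of Theorem 4.4(i) cannot be weakened to a single exponential moment. For independent jumps, by contrast, a logarithmic moment suffices for the usual rate (Coca, 2018).

Now fix $c\Delta>\pi$ and consider individual compound Poisson processes.

- With Gaussian or Laplace jumps, $X_\Delta$ has an exponential moment. No other modulated sequence produces the same observations.
- With gamma or Pareto jumps, no other stationary sequence of nonzero jumps does.
- With Cauchy or Student jumps, Theorem 4.2 applies. No amount of data recorded at interval $\Delta$ can then confirm independence of the jumps or identify their density.

## 6. Concluding remarks

We have studied decompounding for jumps modulated by a stationary environment. Beyond $c\Delta=\pi$, identifiability is decided by the logarithmic integral of the tail envelope. When the tails are lighter than any exponential, dependence and coarse sampling together leave the minimax rate unchanged. When they are heavier, the independence assumption made in the decompounding literature has a large effect on what can be estimated.

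Our estimators are not adaptive in $\alpha$, and their constants deteriorate as $\lambda_1$ grows. We have not found the exact exponent for exponential envelopes, and we have not studied sharp rates for heavy tails when $c\Delta\le\pi$. The environment moves with the jump index. An environment evolving in calendar time would require a different inversion formula.

## 7. Appendix: Proofs

### 7.1. Proof of Proposition 2.1

Almost surely no block sum of $(\xi_j)$ vanishes. Hence an increment of $X$ is zero exactly when the corresponding increment of $N$ is. The increments of $N$ are *i.i.d.* Poisson variables, independent of $(\xi_j)$. In an *i.i.d.* sequence, the positions of the nonzero terms are independent of their values. This gives the distributional statements.

Put $p=1-e^{-\lambda}$. The map $x\mapsto\min\{\lambda_1,-\log(1-x)\}$ is $e^{\lambda_1}$-Lipschitz on $[0,1]$. As $S_n\ge n$, we have $|n/S_n-p|\le|1-pS_n/n|$. The right-hand side has second moment $(1-p)/n$. □

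### 7.2. Proof of Proposition 2.2

Conditioning on $(M_i)$ gives

$$G_{\mathbf k}=\sum_{\mathbf j}F_{\mathbf j}\prod_{l=1}^d\mathbb P(\tau_{k_l}=j_l),\tag{16}$$

and $\mathbb P(\tau_k=j)$ is the coefficient of $z^j$ in $w(z)^k$.

(i) Choose $r<r'<\pi/\lambda$. For $|z|\le r'$ we have $z=\lambda^{-1}\operatorname{Log}(1+(e^\lambda-1)w(z))$, with the principal logarithm. Let $\eta>0$. By Runge's theorem in the slit plane, there is a polynomial $\sum_{k\ge1}c_kv^k$ such that

$$\sum_{j\ge1}b_jz^j:=\sum_kc_kw(z)^k-z$$

has modulus at most $\eta$ on $|z|\le r'$. Cauchy's inequalities give $\beta:=\sum_j|b_j|r^j\le\eta r/(r'-r)$. By (16),

$$\sum_{\mathbf k}c_{k_1}\cdots c_{k_d}G_{\mathbf k}=\sum_{\mathbf j}F_{\mathbf j}\prod_l(1_{j_l=1}+b_{j_l}).$$

By (5), this differs from $F_{(1,\dots,1)}$ by at most $(r+\beta)^d-r^d$, which tends to $0$ with $\eta$.

(ii) We have $\sum_j\mathbb P(\tau_k=j)|F_j|\le w(r)^k$. This proves the bound in (6), and also the absolute convergence of $\sum_{k,j}a_k(\lambda)\mathbb P(\tau_k=j)F_j$. Now sum over $k$ first, and use the power series identity $\sum_ka_k(\lambda)w(z)^k=z$. □

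### 7.3. Proof of Proposition 3.1

The terms of $\widehat G_k$ have mean $G_k$ and modulus at most $1$. Take two terms whose indices differ by $l\ge k$. Given $(M_i)$, they are functions of blocks of $(\xi_j)$ at distance at least $l-k+1$. By the inequality of Ibragimov (1962), applied to real and imaginary parts, their conditional covariance has modulus at most $16\,\mathrm{mix}(l-k+1)$. By stationarity, their conditional means depend on disjoint sets of the $M_i$, and are therefore independent. Summing the covariances gives (8).

Let $q\in\mathcal F$, $0<t\le1$ and $L\ge1$. Splitting the integral at $|x|=L+1$, we get

$$\|q(\cdot-t)-q\|_1\le C\big(\sqrt L\,t^{\min(\alpha,1)}+L^{-\epsilon_0}\big).$$

For $L=t^{-\min(\alpha,1)}$ this is at most $Ct^{2a}$. The transform of $q(\cdot-t)-q$ at $\zeta$ is $(e^{\mathrm i\zeta t}-1)q^*(\zeta)$. Take $t=1/|\zeta|$, and note that $|e^z-1|\ge3-e$ when $|z|=1$. Thus $r(\zeta)\le C|\zeta|^{-2a}$ for admissible $\zeta$ with $|\zeta|\ge1$.

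Choose $U_0\ge e$ such that $4\lambda_1r(\zeta)\le|\zeta|^{-a}$ for $|\zeta|\ge U_0$. Write $r=r(\zeta)$ and $K=K(\zeta)$. By (6),

$$\Big|f^*(\zeta)-\sum_{k\le K}a_k(\lambda)G_k\Big|\le\frac1\lambda\sum_{k>K}(2\lambda r)^k\le4r(2\lambda r)^K\le4|\zeta|^{-aK}\le\frac4n.$$

On $[0,\lambda_1]$, both $|a_k|$ and $|a_k'|$ are at most $C^k$. Also $K\le n/2$ for large $n$. By (8) and Proposition 2.1, there is $C_1>1$ such that

$$\mathbb E\Big|\widehat F(\zeta)-\sum_{k\le K}a_k(\lambda)G_k\Big|^2\le C_1^K/n.$$

This gives (9) with $\nu=(\log C_1)/a$. □

### 7.4. Proofs of Theorem 4.1 and Proposition 4.1

In Theorem 4.1, $\mathbb P(X_\Delta=0)=e^{-c\Delta}$ gives $c=c'$. Let $r$ be the maximum of the two functions (4), and let $\mathcal U=\{u\in\mathbb R:\lambda r(u)<\pi\}$. This set contains all large $|u|$. By Proposition 2.2(i), the characteristic functions of $(\xi_1,\dots,\xi_d)$ and $(\xi'_1,\dots,\xi'_d)$ agree on $\mathcal U^d$.

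Every density satisfies $1-|q^*(2^ku)|^2\le4^k(1-|q^*(u)|^2)$. With (4), this implies $r(u)<1$ for $u\ne0$. If $\lambda\le\pi$, then $\mathcal U\supset\mathbb R\setminus\{0\}$, and we conclude by continuity.

Now assume (10). Suppose the characteristic functions agree on $\mathbb R^{l-1}\times\mathcal U^{d-l+1}$, and fix all coordinates except $u_l$. As a function of $u_l$, their difference is the Fourier transform of

$$\mu(dx)=\mathbb E\big[e^{\mathrm i\sum_{k\ne l}u_k\xi_k};\,\xi_l\in dx\big]-\mathbb E\big[e^{\mathrm i\sum_{k\ne l}u_k\xi'_k};\,\xi'_l\in dx\big].$$

This transform vanishes on an interval, and $|\mu|((x,\infty))\le\mathbb P(\xi_1>x)+\mathbb P(\xi'_1>x)$. Lemma 8.1 gives $\mu=0$. By induction on $l$, the characteristic functions agree on $\mathbb R^d$. Left tails are handled by symmetry. This proves Theorem 4.1.

In Proposition 4.1, $\mathbb P(X_\Delta<0)=0$ forces $\xi'_1>0$ almost surely. Hence the intensities agree and Section 2 applies to both sequences. Restricting to the event $M_1=\dots=M_k=1$, we obtain for $s>0$

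$$p_1^k\,\mathbb E e^{-s(\xi'_1+\dots+\xi'_k)}\le\mathbb E e^{-s(Z_1+\dots+Z_k)}=\big(\mathbb E e^{-sZ_1}\big)^k.$$

The same holds for $(\xi_j)$. So both sequences satisfy (5) with $r=\mathbb E e^{-sZ_1}/p_1$ whenever all $\zeta_l$ have imaginary part $s$. For large $s$ we have $\lambda r<\pi$. By Proposition 2.2(i), the two $d$-dimensional laws, multiplied by $e^{-s(x_1+\dots+x_d)}$, have the same Fourier transform. □

### 7.5. A hidden Markov construction

Put $\gamma=\pi/\lambda$ and $\nabla h=h(\cdot-1)-h$. For a density $f$, let

$$\|h\|_f=\operatorname{ess\,sup}(|h|/f)+\|h\|_\alpha,$$

with $0/0=0$. Note that $\|h\|_1\le\|h\|_f$.

**Lemma 7.1.** *Let $f$ be a density with $\|f\|_\alpha<\infty$ and $f(\cdot-1)\le C_0f$. Let $\rho,t\in(0,1)$, and let $m$ be a real function with $|m|\le\rho f$ and $\|m\|_\alpha<\infty$. There are $\epsilon,C>0$, depending only on these data and on $\lambda$, with the following property.*

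*Let $J\le\infty$, and let $h_k$, $0\le k\le J$, be real functions such that*

$$m\star h_{k+1}=\gamma h_k\quad(k<J),\qquad\|h_k\|_f\le\epsilon t^k.\tag{17}$$

*Then there is a modulated sequence with marginal density $f-\epsilon^2\nabla^2h_0$, with $\|q_j\|_f\le C$, and with $\mathrm{mix}(k)\le((3+\rho)/4)^{k-1}$. The law it gives to $(Z_1,\dots,Z_n)$ is within total variation distance $Cn(J+1)t^J$ of the law obtained from i.i.d. jumps of density $f$. If $J=\infty$, these two laws are equal for all $n$.*

*Proof.* **Step 1: a signed model.** We use matrices indexed by $\mathbb Z\times\mathbb Z$ whose entries are finite signed measures, multiplied by convolution. Functions are identified with measures, and $h_k=0$ for $k>J$. Define $\mathbf D$, $\mathbf H$ and $\mathbf N$ by their nonzero entries:

$$\mathbf D_{00}=f,\qquad\mathbf D_{i,i+1}=m\quad(i\ne-1,0),$$

$$\mathbf H_{i,-j}=\cos\frac{(i-j)\pi}2\;h_{i+j-2}\quad(i,j\ge1),$$

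$$\mathbf N_{-1,0}=\mathbf N_{0,1}=\epsilon(\delta_1-\delta_0).$$

Since $\mathbf N^3=0$, the matrix $\mathbf O=\mathbf I+\mathbf N$ has inverse $\mathbf I-\mathbf N+\mathbf N^2$. Set

$$\mathbf M^0=\mathbf O\mathbf D\mathbf O^{-1},\qquad\mathbf M=\mathbf O(\mathbf D+\mathbf H)\mathbf O^{-1}.$$

Their entries are functions. The matrix $\mathbf M^0$ is upper triangular with $\mathbf M^0_{00}=f$. Therefore

$$\mathbf M_{00}=f+\mathbf O_{0,1}\star\mathbf H_{1,-1}\star(\mathbf O^{-1})_{-1,0}=f-\epsilon^2\nabla^2h_0.\tag{18}$$

The entries of $\mathbf N$ have total mass zero. So the matrix $\overline{\mathbf M}$ of total masses of $\mathbf M$ equals that of $\mathbf D+\mathbf H$. Its row $0$ and its column $0$ both equal the unit vector $e_0$.

Write $\mathbf M=\mathbf D+\boldsymbol\Xi$, where

$$\boldsymbol\Xi=(\mathbf N\mathbf D-\mathbf D\mathbf N)\mathbf O^{-1}+\mathbf O\mathbf H\mathbf O^{-1}.$$

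The first term has finitely many nonzero entries, each containing a factor $\epsilon$. Convolution with $\delta_1$ is bounded for $\|\cdot\|_f$. Hence, for $\epsilon$ small enough,

$$\sum_{i,j}\|\boldsymbol\Xi_{ij}\|_f\le C\epsilon+C\sum_k(k+1)\|h_k\|_f\le C'\epsilon\le\frac{1-\rho}{12}.\tag{19}$$

**Step 2: a positive model.** We realize $\mathbf M$ by a hidden Markov chain, using the idea of an invariant cone from Heller (1965). The states are $\partial$ and the pairs $(i,s)$ with $i\ne0$ and $s=\pm1$. Attach to them the row vectors

$$v(\partial)=e_0,\qquad v(i,s)=e_0+se_i.$$

For a state $y$, put $L^y=v(y)\mathbf M$ and $\Xi^y=v(y)\boldsymbol\Xi$. With $\rho'=(1+\rho)/2$, define for $j\neq0$

$$\beta^y_j=\rho'\,1_{\{y=(j-1,\pm1)\}}+2\|\Xi^y_j\|_f,$$

$$\kappa(y,(j,s);\cdot)=\tfrac12\big(\beta_j^yf+sL_j^y\big),\qquad\kappa(y,\partial;\cdot)=L_0^y-\sum_{j\ne0}\beta_j^yf.$$

For $j\ne0$, the function $L_j^y-\Xi^y_j$ equals $\pm m$ if $y=(j-1,\pm1)$, and vanishes otherwise. Thus

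$$|L_j^y|\le\max(\rho/\rho',1/2)\,\beta_j^yf,\qquad\|L_j^y\|_f\le C\beta_j^y.$$

Also $L_0^y=f+\Xi_0^y$, so (19) gives $\kappa(y,\partial;\cdot)\ge(1-\rho)f/4$. It follows that, for all states $y,y'$,

$$\kappa(y,y';\cdot)\ge0,\qquad\|\kappa(y,y';\cdot)\|_f\le C\int\kappa(y,y';x)\,dx.\tag{20}$$

By construction,

$$\sum_{y'}\kappa(y,y';x)\,v(y')=v(y)\mathbf M(x).\tag{21}$$

Integrating coordinate $0$ of (21) shows that $\sum_{y'}\int\kappa(y,y';x)dx=1$.

We can therefore define a chain $(Y_j,\xi_j)$ in which $(Y_j,\xi_j)$ has density $\kappa(Y_{j-1},\cdot\,;\cdot)$ given the past. From any state, $(Y_j)$ moves to $\partial$ with probability at least $(1-\rho)/4$. By Doeblin's theorem it has a unique stationary law, and the stationary version satisfies the stated mixing bound.

Given $(Y_j)$, the $\xi_j$ are independent with densities $q_j$ proportional to $\kappa(Y_{j-1},Y_j;\cdot)$. By (20), $\|q_j\|_f\le C$. Densities with this property form a relatively compact subset of $L^1$, so (4) holds.

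By (21), the stationary mean of $v(Y_0)$ is $\lim_ke_0\overline{\mathbf M}^k=e_0$. Hence the density of $\xi_1$ is $\mathbf M_{00}$, which is given by (18).

**Step 3: sampling.** Let $\mathbf P=w(\mathbf M)=\sum_lp_l\mathbf M^l$ and $\mathbf P^0=w(\mathbf M^0)$. Iterate (21) and average over the counts. For the chain started at $y$, this gives

$$\mathbb E_y\big[v(Y_{\tau_l});\,Z_1\in dx_1,\dots,Z_l\in dx_l\big]=v(y)\mathbf P(x_1)\cdots\mathbf P(x_l)\,dx_1\cdots dx_l,\tag{22}$$

where the product on the right is an ordinary matrix product. In the stationary model, $(Z_1,\dots,Z_n)$ thus has density $[\mathbf P(x_1)\cdots\mathbf P(x_n)]_{00}$. The matrix $\mathbf P^0$ is upper triangular, with $\mathbf P_{00}^0=g:=\sum_lp_lf^{\star l}$. So the same expression with $\mathbf P^0$ equals $g(x_1)\cdots g(x_n)$, the density obtained from *i.i.d.* jumps.

By (22) with $y=\partial$, each entry in row $0$ of $\mathbf P(x_1)\cdots\mathbf P(x_l)$ has $L^1(\mathbb R^l)$ norm at most $1$. The same holds in column $0$, because entry $(j,0)$ is half the difference of the probability densities obtained from $y=(j,1)$ and $y=(j,-1)$. Both bounds also apply to $\mathbf P^0$, which is the case $\mathbf H=0$. Replace $\mathbf P^0$ by $\mathbf P$ one factor at a time. The $L^1$ distance between the two densities is then at most

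$$n\sum_{i,j}\|\mathbf P_{ij}-\mathbf P^0_{ij}\|_1\le Cn\sum_{i,j}\|\mathbf W_{ij}\|_1,\qquad\mathbf W=w(\mathbf D+\mathbf H)-w(\mathbf D).\tag{23}$$

**Step 4: cancellation.** The matrix $\mathbf H$ leads from positive to negative indices, and $\mathbf D$ preserves the sign of the index. Hence $\mathbf H\mathbf D^l\mathbf H=0$ for all $l\ge0$, and

$$\mathbf W=\sum_{l\ge1}p_l\sum_{l_1+l_2=l-1}\mathbf D^{l_1}\mathbf H\mathbf D^{l_2}.$$

Only the entries $(i,-j)$ with $i,j\ge1$ can be nonzero. Put $k=i+j-2$. Entry $(i,-j)$ of $\mathbf D^{l_1}\mathbf H\mathbf D^{l_2}$ is

$$\cos\frac{(i-j+l_1-l_2)\pi}2\;m^{\star(l-1)}\star h_{k+l-1}.$$

By (17), the convolution equals $\gamma^{l-1}h_k$ if $k+l-1\le J$. Otherwise it is zero. Moreover $\sum_{l_1+l_2=l-1}e^{\mathrm i(l_1-l_2)\pi/2}=\sin(l\pi/2)$, and $p_l\gamma^l=\pi^l/(l!\,(e^\lambda-1))$. Therefore

$$\mathbf W_{i,-j}=\frac{\cos((i-j)\pi/2)}{\gamma(e^\lambda-1)}\;h_k\sum_{1\le l\le J-k+1}\frac{\pi^l}{l!}\sin\frac{l\pi}2.$$

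The complete series equals $\sin\pi=0$. So $\mathbf W=0$ when $J=\infty$. For finite $J$ and $k\le J$, the partial sum has modulus at most $C\pi^{J-k}/(J-k)!$. Hence

$$\sum_{i,j}\|\mathbf W_{ij}\|_1\le C\sum_{k\le J}(k+1)t^k\frac{\pi^{J-k}}{(J-k)!}\le Ce^{\pi/t}(J+1)t^J.$$

Inserting this in (23) ends the proof. □

### 7.6. Proof of Theorem 4.2

Here $\gamma<1$. Choose $\rho\in(\gamma,1)$ and a smooth compactly supported $\psi$ with $0\le\psi\le1$, such that $m=\rho\psi f$ has integral larger than $\gamma$. Then $\|m\|_\alpha<\infty$ and $m^*$ is entire. There are $t<1$ and $b>0$ such that

$$|\gamma/m^*(z)|\le t\quad\text{for all complex }|z|\le4b.\tag{24}$$

We use the product construction of Ingham (1934). Let $n_l=\lceil V(2^{l+2})\rceil$. The assumption on $V$ gives $\sum n_l2^{-l}<\infty$ and $V(x)=o(x)$. Choose $l_0$ with $e\sum_{l\ge l_0}n_l2^{-l}\le b$, and put

$$h(z)=\prod_{l\ge l_0}\Big(\frac{\sin(e2^{-l}z)}{e2^{-l}z}\Big)^{n_l}.$$

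Recall that $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. For $2^l\le|z|\le2^{l+1}$, the $l$-th factor thus provides a gain $e^{-n_l}$. It follows that

$$|h(z)|\le Ce^{b|\operatorname{Im}z|-V(2|z|)},\qquad z\in\mathbb C.$$

So $h$ is real on $\mathbb R$, nonzero, bounded and integrable. By the Paley–Wiener theorem, $h^*$ is supported in $[-b,b]$.

Let $x$ be real. If $|z-x|\le|x|/2$, then $V(2|z|)\ge V(|x|)$. Otherwise $V(|x|)\le C+b|z-x|$. In both cases (11) gives $|h(z)|\le Ce^{2b|z-x|}f(x)$. Cauchy's inequality on the circle of centre $x$ and radius $l/(2b)$ yields, for $l\ge1$,

$$|h^{(l)}(x)|\le C\,l!\,e^l(2b/l)^lf(x)\le C(3b)^lf(x).\tag{25}$$

The last bound also holds for $l=0$.

Define real functions $h_k$ by $h_k^*=(\gamma/m^*)^kh^*$. Then $m\star h_{k+1}=\gamma h_k$ and $\|h_k\|_\alpha\le t^k\|h\|_\alpha$. By (24), $(\gamma/m^*(u))^k=\sum_lc_{kl}u^l$ with $|c_{kl}|\le t^k(4b)^{-l}$. Thus $h_k=\sum_lc_{kl}\,\mathrm i^lh^{(l)}$, and (25) gives $|h_k|\le Ct^kf$.

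After multiplying $h$ by a small constant, (17) holds with $J=\infty$. We have $\nabla^2h\ne0$, since its transform is $(e^{\mathrm iu}-1)^2h^*(u)$. Lemma 7.1 provides a sequence with a different marginal density and the same law of $(Z_i)$. Finally, $(X_{k\Delta})$ is a function of the independent sequences $(S_i)$ and $(Z_i)$. □

### 7.7. Proof of Theorem 4.3

Each of (a) and (c) implies (b).

*(b) implies (d).* Suppose that $\lambda>\pi$ and that the integral in (3) is finite. Then $V_0(x)=-\log\min(T(x),T(-x))$ is finite and nondecreasing on $[0,\infty)$, and $\int_1^\infty V_0(x)x^{-2}dx<\infty$. Put

$$V_1(x)=\frac1{x+1}\int_{x+1}^{2x+2}V_0(y)\,dy.$$

We have $V_0(x)\le V_1(x)\le V_0(2x+2)$. Almost everywhere, $0\le V_1'(x)\le2V_0(2x+2)/(x+1)\le C$. Let $f$ be the normalized convolution of $e^{-V_1(|\cdot|)}$ with a smooth compactly supported density. Then $f\asymp e^{-V_1(|\cdot|)}\le T$, and $f$ satisfies the assumptions of Theorem 4.2. For large $R$, both sequences in that theorem belong to $\mathcal P$. So (b) fails.

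*(d) implies (a).* For $\lambda\le\pi$, apply Theorem 4.1. Otherwise assume, by symmetry, that $\int_1^\infty x^{-2}\log T(x)\,dx=-\infty$. For small $\eta>0$ the function $T^{1-\eta}$ is integrable, so $\int_x^\infty T\le CT(x)^\eta$ for $x\ge0$. Hence (10) holds for any two members of $\mathcal P$.

*(d) implies (c).* Let $\mathcal U$ be as in Section 7.4, with $\mathcal Q=\mathcal F$. The same argument shows that two elements of $\mathcal F$ whose transforms agree on $\mathcal U$ are equal.

Fix $\epsilon>0$. The pairs $q,q'\in\mathcal F$ with $\|q-q'\|\ge\epsilon$ form a compact subset of $L^1\times L^1$. So there are $\eta>0$ and finitely many $u_l\in\mathcal U$ such that each of these pairs satisfies $\max_l|q^*(u_l)-q'^*(u_l)|>\eta$.

By Proposition 2.2(i) and (8), all the $f^*(u_l)$ can be estimated within $\eta/2$, with probability tending to one uniformly over $\mathcal P$. Select an element of $\mathcal F$ whose transform best fits these estimates in the maximum norm. On that event it is within $\epsilon$ of $f$. As $\mathcal F$ is bounded in $L^2$, we get $\limsup\mathcal R_n\le\epsilon^2$. □

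### 7.8. Proof of Theorem 4.4

By the choice of $U$, the bound (9) is at most $C\sqrt\ell/n$ for $|\zeta|\ge U$. It is at most $C/n$ for $|\zeta|\ge\sqrt\ell$. Consequently,

$$\mathbb E\int_{U\le|u|\le\ell}|\widehat F-f^*|^2\le\frac{C\ell}n,\qquad\mathbb E\int_U^{U+1}|\widehat F-f^*|^2\le\frac{C\sqrt\ell}n.\tag{26}$$

Moreover $\int_{|u|>\ell}|f^*|^2\le R\ell^{-2\alpha}$, and $\ell/n=\ell^{-2\alpha}=n^{-\theta}$.

(i) and (ii). It remains to control the frequencies $|u|<U$. Put $h=\tilde f-f$, $I=[U,U+1]$ and $\varepsilon^2=\int_I|h^*|^2$. The definition of $\tilde f$ and (26) give $\mathbb E\varepsilon^2\le C\sqrt\ell/n$.

Suppose $\int e^{A|x|}T<\infty$. Let $\mathcal D_A$ be the set of complex points at distance less than $A$ from $[-U,U+1]$. Since $|h|\le RT$, the function $\Phi(z)=\int_U^zh^*$ is holomorphic on $\mathcal D_A$. It is bounded there by a constant $C_A$, which we take larger than every possible value of $\varepsilon$. On $I$ we have $|\Phi|\le\varepsilon$. Lemma 8.2 gives

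$$|\Phi(z)|\le C_A(\varepsilon/C_A)^{\omega_A(z)},$$

where $\omega_A(z)$ is the probability that planar Brownian motion started at $z$ hits $I$ before leaving $\mathcal D_A$.

Let $\omega$ be the minimum of $\omega_A$ on the closure of $\mathcal D_{\min(1,A/2)}$. It is positive. It tends to $1$ as $A\to\infty$ by Dini's theorem, because planar Brownian motion hits a segment almost surely. Cauchy's inequality gives $\sup_{|u|\le U}|h^*(u)|\le C\varepsilon^\omega$. By Jensen's inequality,

$$\mathbb E\|\hat f-f\|^2\le Cn^{-\theta}+C\,n^{-\omega(4\alpha+1)/(4\alpha+2)}.$$

This proves (ii). For (i), choose $A$ so large that $\omega\ge4\alpha/(4\alpha+1)$.

(iii) The transform of $e^{-Ux}f(x)$ is $f^*(u+\mathrm iU)$. On $[0,\infty)$, the factor $e^{-Ux}$ agrees with a Schwartz function. So $\|e^{-U\cdot}f\|_\alpha\le C$. The computation leading to (26) applies on the line $\operatorname{Im}\zeta=U$, and Plancherel's formula gives the weighted bound. For (14), use $e^{2Ux}\le n^{\theta/2}$ on $[0,\delta\log n]$, and $f\le RT$ elsewhere. □

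### 7.9. Proof of Theorem 4.5

(i) We follow the reduction behind Proposition 4.3 of Comte *et al.* (2014). The envelope is bounded below by a positive constant on some interval. For large $R$, the class $\mathcal P$ therefore contains the *i.i.d.* laws used in the classical lower bound for density estimation on that interval (Tsybakov, 2009).

Condition on the Poisson process, which is independent of the jumps. With probability at least $1/2$, we have $\tau_n\le2n\,\mathbb EM_1$. The data are then a function of that many direct observations from $f$, and the classical bound of order $n^{-\theta}$ applies.

(ii) We apply Lemma 7.1 with $J$ of order $\log n$.

*Choice of $f$ and $m$.* Fix an integer $s>\alpha+1/2$ and $\rho\in(\sqrt\gamma,1)$. Choose $\eta>0$ such that

$$t:=\gamma\rho^{-2}(1+\eta)^s<1.$$

Then choose

$$A>\max\Big\{\log C_T,\ \frac2\eta,\ \frac{24s}{\eta\delta\log(1/t)}\Big\}.$$

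Let $\Gamma$ be the gamma density with transform $(1-\mathrm iu/A)^{-s}$. Let $f_1$ be the density proportional to $\Gamma\star(T1_{[0,\infty)})$. Set

$$f=\rho\Gamma+(1-\rho)f_1,\qquad m=\rho^2\Gamma.$$

For $0\le y\le x$ we have $T(x)\le T(x-y)\le C_T^{y+1}T(x)$. Hence $f\le CT$ everywhere, and $f\ge T/C$ on $[1,\infty)$. As $f$ vanishes on $(-\infty,0)$, it follows that $f(\cdot-1)\le C_0f$. Also $0\le m\le\rho f$, and $\|f\|_\alpha$ and $\|m\|_\alpha$ are finite.

*Choice of the $h_k$.* Put

$$J=\Big\lceil\frac{2\log n}{\log(1/t)}\Big\rceil,\qquad L=s(J+1),\qquad\sigma=\frac4{\eta A},\qquad x_n=1+3L\sigma.$$

For large $n$, we have $x_n\le\delta\log n$.

We use a standard cutoff with controlled derivatives (Hörmander, 1983, Chapter 1). Let $B$ be the convolution of $1_{[1,1+2L\sigma]}$ with $L$ copies of the uniform density on $[0,\sigma]$. It is supported in $[1,x_n]$ and equals $1$ on $[1+L\sigma,1+2L\sigma]$. For $l\le L$, it satisfies $|B^{(l)}|\le(2/\sigma)^l=(\eta A/2)^l$ almost everywhere.

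Let $h(x)=B(x)\cos x$. As $\eta A\ge2$, Leibniz's formula gives $|h^{(l)}|\le(\eta A)^l$ for $l\le L$. For a constant $\epsilon'>0$ and $0\le k\le J$, define

$$h_k=\epsilon'\,T(x_n)\,(\gamma\rho^{-2})^k\Big(1+\frac1A\frac d{dx}\Big)^{sk}h.$$

Taking Fourier transforms shows that $m\star h_{k+1}=\gamma h_k$ for $k<J$. Each $h_k$ is supported in $[1,x_n]$, and $|h_k^{(l)}|\le\epsilon'T(x_n)t^k(\eta A)^l$ for $l\le s$. On this support, $f\ge T(x_n)/C$. Also $x_nT^2(x_n)\le\int T$. Therefore $\|h_k\|_f\le C\epsilon't^k$, and (17) holds for some $\epsilon'$ independent of $n$.

*Conclusion.* Compare *i.i.d.* jumps of density $f$ with the sequence given by Lemma 7.1, and let $f'$ be the marginal density of the latter. Both laws belong to $\mathcal P$ when $R\ge R_0$, with $R_0$ independent of $n$. The sequence $(S_i)$ has the same law in both models and is independent of $(Z_i)$. So the total variation distance $d_n$ between the laws of the data satisfies

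$$d_n\le Cn(J+1)t^J\le C(\log n)/n.$$

On $[3+L\sigma,1+2L\sigma]$ we have $\nabla^2h(x)=-4\sin^2(1/2)\cos(x-1)$. This interval has length of order $\log n$. Thus, for large $n$,

$$\|f-f'\|^2=\epsilon^4\|\nabla^2h_0\|^2\ge C^{-1}T^2(x_n)\log n\ge C^{-1}T^2(\delta\log n)\log n.$$

Le Cam's two-point inequality $\mathcal R_n\ge\frac18\|f-f'\|^2(1-d_n)$ gives (15). □

## 8. Appendix

The first lemma is the uniqueness theorem of Levinson (1940) and Beurling; see Koosis (1988, Chapter VII).

**Lemma 8.1.** *Let $\mu$ be a finite complex measure on $\mathbb R$ such that*

$$\int_1^\infty\frac{\log|\mu|((x,\infty))}{x^2}\,dx=-\infty.$$

*If the Fourier transform of $\mu$ vanishes on a nonempty open interval, then $\mu=0$.*

The second is the two-constants theorem; see Ransford (1995, Section 4.3).

**Lemma 8.2.** *Let $\mathcal D$ be a bounded planar domain containing a compact segment $I$. Let $\Phi$ be holomorphic on $\mathcal D$, with $|\Phi|\le C$ on $\mathcal D$ and $|\Phi|\le\varepsilon$ on $I$. Then*

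$$|\Phi(z)|\le\varepsilon^{\omega(z)}C^{1-\omega(z)},\qquad z\in\mathcal D,$$

*where $\omega(z)$ is the probability that Brownian motion started at $z$ hits $I$ before leaving $\mathcal D$.*
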